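\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\lst}{\le_{\mathrm{st}}}

\begin{document}

\title{Deterministic Computing Is Worst Placed Last: Age of Information in Tandems of Exponential Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A status update often has to cross several wireless links and be processed once before it can be used. The usual queuing model places the processor after the links, because the other orders are hard to analyze. We prove that, for First Come First Serve links with independent exponential service times and a deterministic processor, this order is the worst one. Moving the same processor to any earlier position stochastically reduces the system time and Peak Age of Information of each update, and the Age of Information at each instant. This holds for any number of links, any link rates, and any generation process independent of the service times. It was known for a single link, by a 1974 theorem of Tembe and Wolff, but that theorem cannot be applied one link at a time: with two or more links, moving the processor one step upstream can be harmful, and no position is always best. Our proof rests on a new rearrangement inequality, which says that the capacities of an exponential tandem over time windows of given lengths are most positively dependent when the windows all start, or all end, together.
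\end{abstract}

\section{Introduction}

A monitoring or control application can only act on data that have been both delivered and processed. The Age of Information (AoI) \cite{kaul} measures how old the latest such data are, and the Peak AoI (PAoI) is the value that the age reaches just before an update is received. Reliability requirements concern the probability that these ages exceed a threshold, so a comparison between two designs should hold for the whole distribution.

One basic design choice is where to compute \cite{kuang}: at the sensor, at a relay, or at an edge node at the end of the path. Chiariotti, Vikhrova, Soret, and Popovski \cite{source} studied the last option. They modeled the link as an $M/M/1$ queue and the processor as a queue with constant service time, and derived the PAoI distribution. They noted that their procedure extends to more links, but becomes intractable when the deterministic node is not the last one. It also requires Poisson updates. Hence, it does not tell us how the order that can be analyzed compares with those that cannot.

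In this work, we make that comparison without computing any of the distributions. We consider First Come First Serve (FCFS) links with infinite buffers and independent exponential service times, and a source that receives no feedback. To isolate the effect of the order, we assume that the computing times and the link rates do not depend on where the processor is placed.

For one link and one constant-time processor, Tembe and Wolff \cite{tembe} proved that the processor should come first. It is tempting to iterate their result, moving the processor upstream one link at a time. This fails, since the intermediate comparisons are false: a processor at a relay can be strictly better than one at the sensor. The processor has to be moved across all the links at once, and this requires an inequality for the joint behavior of the whole path over many time windows.

Under the assumptions above, our contributions are the following:
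\begin{itemize}
\item We prove that aligning a family of time windows maximizes the dependence, in the supermodular order, among the capacities of an exponential tandem over those windows (Theorem~\ref{th:rearr}).
\item We deduce that the last position of a deterministic computing stage is stochastically the worst for system time, PAoI, and AoI, for any number of links and any generation process (Theorem~\ref{th:main}). The stage can be a single processor, a multi-core processor, or a pipeline. With Poisson updates and a single processor, the tractable model of \cite{source} therefore gives a guarantee for every placement.
\item We show that the last position is the only one that is always worst, and the only one that computing at the sensor always matches or beats. Every position in the first half of the path is strictly best in some scenario (Theorem~\ref{th:sharp} and its corollary).
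\end{itemize}

Sec.~\ref{sec:related} reviews earlier work, and Sec.~\ref{sec:model} defines the model. The rearrangement inequality is proved in Sec.~\ref{sec:rearr} and applied to the age in Sec.~\ref{sec:age}. Sec.~\ref{sec:design} examines the size and the limits of the gain, and Sec.~\ref{sec:concl} concludes the paper.

\section{Related work}\label{sec:related}

Most results on the age in FCFS tandems concern a fixed order of the nodes. Besides the PAoI distributions in \cite{source}, they include the average AoI for two exponential nodes \cite{kam}, tail bounds for two hops with periodic updates \cite{champati}, and bounds on the average AoI of longer exponential tandems \cite{miguelez}. Local and edge computing are compared through the average AoI in \cite{kuang}.

The best order for queues in series is a classical problem. The order is irrelevant if all the nodes are deterministic \cite{friedman} or all are exponential \cite{weber}. The closest result to ours is that of Tembe and Wolff \cite{tembe}, who found the stochastically optimal order in two cases: service times with nonoverlapping ranges, and two nodes of which one is deterministic. The second case contains our Theorem~\ref{th:main} for one link and a single processor, and allows a general service distribution on that link. Other mixed tandems have been studied through approximations \cite{whitt}, light-traffic limits \cite{greenberg}, and simulation \cite{suresh}. Orders that treat the middle of the line differently from its ends appear in \cite{pinedo} and, with finite buffers, in \cite{ding}. Recently, Cao, Hu, and Wang \cite{cao} proved Niu's conjecture that lengthening a constant service time at the first of two nodes does not increase the mean wait at the second. We are not aware of an earlier stochastic comparison that moves a deterministic node across several exponential ones under arbitrary arrivals.

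Our tools have several sources. Deterministic stages are described as in network calculus \cite{leboudec}. The variational formula for a tandem driven by Poisson clocks, and its connection with last-passage percolation and the Robinson--Schensted correspondence, can be found in \cite{oconnell}. The relabeling in Lemma~\ref{lem:transport} is in the spirit of that correspondence, and following an extra packet through unused services is the second-class customer construction used in \cite{ferrari}. Borodin, Gorin, and Wheeler \cite{bgw}, Galashin \cite{galashin}, and Dauvergne \cite{dauvergne} showed that joint distributions in related solvable models are \emph{invariant} under certain shifts, such as those that keep the windows nested. The windows in our problem need not be nested, and Theorem~\ref{th:rearr} gives an inequality for this case. It plays the role that Slepian's inequality \cite{slepian} plays for Gaussian vectors. Its proof does not use the invariance theorems.

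\section{System model}\label{sec:model}

Packets $i=1,2,\ldots$ are generated at times $g_1\le g_2\le\cdots$ and cross $K\ge1$ links in series. Each link is an FCFS queue with an infinite buffer, and the service times at link $k$ are exponential with rate $\mu_k>0$. All service times are independent. The generation times may be deterministic or random, with any joint distribution, but are independent of the service times. The system is initially empty, and no stability condition is needed. Each packet also crosses one computing stage.

\begin{definition}\label{def:stage}
A \emph{deterministic stage} is given by constants $0\le\beta_0\le\beta_1\le\cdots$. If packets enter it at times $a_1\le a_2\le\cdots$, packet $i$ leaves it at time
\begin{equation}\label{eq:stage}
\max_{1\le j\le i}\,(a_j+\beta_{i-j}).
\end{equation}
\end{definition}

A single FCFS processor with service time $D$, as in \cite{source}, has $\beta_m=(m+1)D$. A processor with $c$ such cores has $\beta_m=(\lfloor m/c\rfloor+1)D$. Two stages $\beta'$ and $\beta''$ in series form a stage with $\beta_m=\max_{0\le l\le m}(\beta'_l+\beta''_{m-l})$, so pipelines are included.

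We say that the stage is in \emph{position} $h\in\{0,\ldots,K\}$ if it is preceded by exactly $h$ links. Position $0$ is local computing, and position $K$ is edge computing. If $r_i^h$ is the time at which packet $i$ is received, its system time, its PAoI (for $i\ge2$), and the AoI at time $t$ are
\begin{equation}
T_i^h=r_i^h-g_i,\qquad \Delta_i^h=r_i^h-g_{i-1},\qquad A^h(t)=t-\max\{g_i:r_i^h\le t\},
\end{equation}
with $A^h(t)=\infty$ before the first reception. We write $X\lst X'$ if $\Pb(X>x)\le\Pb(X'>x)$ for all $x$.

By the memoryless property, we can drive the links with independent Poisson processes $N_1,\ldots,N_K$ on the real line, with rates $\mu_1,\ldots,\mu_K$. We call their points \emph{ticks}. At a tick of link $k$, the first packet in that link leaves it. If the link is empty just before the tick, the tick is \emph{unused}. Almost surely, all ticks are distinct and none falls on a given instant.

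\begin{definition}
The \emph{saturated tandem started at $s$} consists of the $K$ links, without the computing stage, with infinitely many packets in link $1$ and none in the others at time $s$. The \emph{capacity} $C(s,t)$ of the window $(s,t]$ is the number of packets that leave link $K$ in that window. We set $C(s,t)=0$ for $t\le s$.
\end{definition}

All capacities are computed from the same ticks, so those of overlapping windows are dependent. The next lemma collects two standard facts.

\begin{lemma}\label{lem:basic}
For $s\le t$,
\begin{equation}\label{eq:min}
C(s,t)=\min_{s=t_0\le t_1\le\cdots\le t_K=t}\ \sum_{k=1}^K N_k(t_{k-1},t_k].
\end{equation}
Moreover, $C(s,t)$ is nonincreasing in $s$. If packets enter the empty tandem of $K$ links at times $a_1\le\cdots\le a_n$, packet $n$ leaves it by time $t$ if and only if
\begin{equation}\label{eq:windows}
C(a_j,t)\ge n-j+1\quad\text{for all }1\le j\le n.
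\end{equation}
\end{lemma}

\begin{proof}
Let $L_k(u)$ count the departures from link $k$ in $(s,u]$ in the saturated tandem. We have $L_1(u)=N_1(s,u]$. For $k\ge2$ and $s\le v\le u$, we have $L_k(u)\le L_{k-1}(v)+N_k(v,u]$. Equality holds for $v=u$ if link $k$ is empty at $u$, and otherwise for $v$ just before the start of its current busy period. Iterating gives \eqref{eq:min}.

Let $\varphi_k(x)$ be the first tick of link $k$ strictly after $x$, with $\varphi_k(-\infty)=-\infty$. The departure times satisfy $d_{i,k}=\varphi_k(\max(d_{i-1,k},d_{i,k-1}))$, with $d_{i,0}=a_i$ and $d_{0,k}=-\infty$. Since $\varphi_k$ is nondecreasing, later inputs give later outputs, so $C$ is nonincreasing in $s$. For the same reason, the map from inputs to outputs commutes with componentwise maxima. The input is the maximum over $j$ of the sequences equal to $-\infty$ for $i<j$ and to $a_j$ for $i\ge j$. For the $j$-th sequence, packet $n$ leaves at the $(n-j+1)$-th departure of the saturated tandem started at $a_j$. This proves \eqref{eq:windows}.
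\end{proof}

The main notation is listed in Table~\ref{tab:notation}.

\begin{table}[t]
\centering
\caption{Notation.}\label{tab:notation}
\begin{tabular}{cl}
\toprule
Symbol & Meaning\\
\midrule
$K$, $\mu_k$, $N_k$ & Number of links, rate and ticks of link $k$\\
$\beta_m$ & Constants defining the deterministic stage\\
$h$ & Number of links before the stage\\
$g_i$, $r_i^h$ & Generation and reception times of packet $i$\\
$T_i^h$, $\Delta_i^h$, $A^h(t)$ & System time, PAoI, and AoI\\
$C(s,t)$ & Capacity of the window $(s,t]$\\
\bottomrule
\end{tabular}
\end{table}

\section{A rearrangement inequality for the exponential tandem}\label{sec:rearr}

A function $F$ of $m$ nonnegative integers is \emph{supermodular} if its increment in each coordinate is a nondecreasing function of the other coordinates. The example we need is
\begin{equation}\label{eq:orthant}
F(x_1,\ldots,x_m)=\prod_{q=1}^m\ind\{x_q\ge c_q\}.
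\end{equation}

\begin{theorem}\label{th:rearr}
Consider $K$ exponential links with arbitrary rates. For all starting times $s_1,\ldots,s_m$, all lengths $\ell_1,\ldots,\ell_m>0$, and every bounded supermodular $F$,
\begin{equation}\label{eq:rearr}
\E F\Big(\big(C(s_q,s_q+\ell_q)\big)_{q}\Big)\le
\E F\Big(\big(C(0,\ell_q)\big)_{q}\Big)=
\E F\Big(\big(C(-\ell_q,0)\big)_{q}\Big).
\end{equation}
\end{theorem}

To prove the theorem, we slide the earliest windows to the right. A sliding window loses ticks of link $1$ at its start and gains ticks of link $K$ at its end. We first match these losses and gains exactly, and determine what the matching does to the windows that start later.

\subsection{One packet is removed from the saturated tandem}

Fix $s<t$. We denote a realization of the ticks by $\omega$, its capacities by $C_\omega$, and the realization with one more tick of link $K$ at time $t$ by $\omega+t$. Unless otherwise stated, queues and unused ticks refer to the saturated tandem started at $s$.

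Suppose that an extra packet leaves link $1$ at time $s$. The queue lengths then exceed the original ones by one packet in a single link, and this excess moves on precisely at an unused tick of that link. Define $w_1=s$ and, for $k\ge2$, let $w_k$ be the first unused tick of link $k$ after $w_{k-1}$, or $\infty$ if there is none. The extra packet increases the number of departures from link $K$ up to time $u$ by $\ind\{w_K\le u\}$. We consider two events:
\[
\mathcal{B}_t=\{\text{link $K$ is nonempty just before }t\},\qquad
\mathcal{C}_t=\{w_K\le t\}.
\]
An added tick at the end of $(s,t]$ increases its capacity on $\mathcal{B}_t$, and an added tick at its start does so on $\mathcal{C}_t$.

\begin{lemma}\label{lem:transport}
There is a bijection $\Phi_t:\mathcal{B}_t\to\mathcal{C}_t$, up to null sets, such that for every bounded measurable $H$,
\begin{equation}\label{eq:measure}
\mu_K\,\E\big[\ind_{\mathcal{B}_t}H(\Phi_t\omega)\big]=\mu_1\,\E\big[\ind_{\mathcal{C}_t}H(\omega)\big].
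\end{equation}
Furthermore, for $\omega\in\mathcal{B}_t$,
\begin{align}
C_{\omega+t}(s,u)&=C_{\Phi_t\omega}(s,u)+\ind\{u\ge t\} &&\text{for all }u\ge s,\label{eq:same}\\
C_{\omega+t}(a,b)&\ge C_{\Phi_t\omega}(a,b) &&\text{for all }b\ge a\ge s.\label{eq:later}
\end{align}
\end{lemma}

\begin{proof}
For $K=1$, both events are certain and $\Phi_t$ is the identity. Assume $K\ge2$.

\emph{Construction.} In $\omega+t$, a packet leaves link $K$ at $v_K=t$. For $k=K,\ldots,2$, let $v_{k-1}$ be the start of the busy period of link $k$ in which the departure at $v_k$ occurs. At that time a packet enters the empty link $k$, so $v_{k-1}$ is a departure from link $k-1$. We obtain $s<v_1<\cdots<v_K=t$. Define $\omega'=\Phi_t\omega$ from $\omega$ by reassigning the tick at $v_k$ from link $k$ to link $k+1$, for each $k<K$. The tick at $t$ is not part of $\omega'$.

Let $L_k$ and $L'_k$ count the departures from link $k$ under $\omega+t$ and $\omega'$, and let $Q_k$ and $Q'_k$ be the numbers of packets in it. We show by induction on $k$ that
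\begin{equation}\label{eq:counts}
L'_k(u)=L_k(u)-\ind\{u\ge v_k\}.
\end{equation}
Link $1$ is never empty and has lost only the tick at $v_1$, so \eqref{eq:counts} holds for $k=1$. For $k\ge2$, link $k$ has lost the arrival at $v_{k-1}$, gained a tick at $v_{k-1}$, and lost the tick at $v_k$. Nothing changes before $v_{k-1}$, so the new tick finds the link empty and is unused. Throughout $[v_{k-1},v_k)$ we have $Q_k\ge1$. Hence $Q_k\ge2$ just before each tick of link $k$ in $(v_{k-1},v_k)$. These ticks are therefore still used in $\omega'$, and $Q'_k=Q_k-1$ on $[v_{k-1},v_k)$. At $v_k$, only $Q_k$ decreases, and the two queues agree from then on. This proves \eqref{eq:counts}, and the case $k=K$ is \eqref{eq:same}.

\emph{Bijectivity.} The argument also shows that, for $k\ge2$,
\begin{equation}\label{eq:inverse}
v_{k-1}\text{ is the last unused tick of link $k$ before $v_k$ in }\omega'.
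\end{equation}
Starting from $v_K=t$, this recovers all the $v_k$ from $\omega'$, so $\Phi_t$ is injective. By induction, $w_k\le v_{k-1}$ in $\omega'$ for $k\ge2$, so $\omega'\in\mathcal{C}_t$.

Conversely, take $\omega'\in\mathcal{C}_t$, set $v_K=t$, and define $v_{K-1},\ldots,v_1$ by \eqref{eq:inverse}. These ticks exist, because downward induction gives $w_k<v_k$ and thus $v_{k-1}\ge w_k$. Form $\omega$ by reassigning each $v_{k-1}$ from link $k$ to link $k-1$. We check that \eqref{eq:counts} holds again for $\omega+t$. It is clear for $k=1$. For $k\ge2$, the additional arrival at $v_{k-1}$ finds link $k$ empty, as the tick there was unused. All ticks of link $k$ in $(v_{k-1},v_k)$ are used in $\omega'$, so $Q_k=Q'_k+1$ on $[v_{k-1},v_k)$. The new tick at $v_k$ is then used, and it restores equality. Thus $\omega\in\mathcal{B}_t$, and $v_{k-1}$ starts the busy period in which $v_k$ occurs. It follows that $\Phi_t\omega=\omega'$.

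\emph{Probabilities.} Condition on the times of all ticks in $(s,t)$ and on everything outside this interval. The links to which these finitely many ticks belong are independent labels, equal to $k$ with probability proportional to $\mu_k$. The map $\Phi_t$ only changes labels, and it multiplies the probability of the label sequence by $\prod_{k<K}\mu_{k+1}/\mu_k=\mu_K/\mu_1$. Summing over the label sequences and removing the conditioning gives \eqref{eq:measure}.

\emph{Later windows.} Use the ticks $\omega'$ to drive the saturated tandems started at $s$ and at $a\ge s$. At time $a$, each of links $2,\ldots,K$ holds no more packets in the second tandem than in the first. A tick of link $k$ replaces $Q_k$ by $\max(Q_k-1,0)$ and, if $k<K$, adds $\ind\{Q_k>0\}$ to $Q_{k+1}$. Both operations are monotone, so the comparison holds at all later times. The reassigned ticks are unused in the first tandem, so those after $a$ are also unused in the second. Deleting them therefore leaves $C_{\omega'}(a,b)$ unchanged. The remaining ticks of each link are a subset of its ticks in $\omega+t$, and \eqref{eq:min} gives \eqref{eq:later}.
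\end{proof}

\subsection{The earliest windows are moved}

We divide the windows in two groups. The \emph{moving} windows have fixed lengths and a common start $s$, and $U(s)$ is the vector of their capacities. The \emph{fixed} windows all start at or after a time $\sigma$, and $V$ is the vector of their capacities.

\begin{lemma}\label{lem:slide}
If $F$ is bounded and supermodular, $\Psi(s)=\E F(U(s),V)$ is nondecreasing on $(-\infty,\sigma]$.
\end{lemma}

\begin{proof}
Let $t_1<\cdots<t_p$ be the distinct right endpoints of the moving windows when they start at $s$. The vectors $U(s)$ and $U(s+\varepsilon)$ agree unless there is a tick in one of the intervals
\begin{equation}\label{eq:short}
(s,s+\varepsilon],\quad(t_1,t_1+\varepsilon],\quad\ldots,\quad(t_p,t_p+\varepsilon].
\end{equation}
Hence $\Psi$ is Lipschitz. It is enough to show that its right derivative is nonnegative when $s<\sigma$ and no $t_j$ is an endpoint of a fixed window, as this excludes only finitely many $s$.

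Take $\varepsilon$ so small that the intervals \eqref{eq:short} are disjoint and contain no endpoint of a fixed window. They contain two or more ticks with probability $O(\varepsilon^2)$. A single tick can make $U(s)$ and $U(s+\varepsilon)$ differ only if it belongs to link $1$ and lies in the first interval, or belongs to link $K$ and lies in one of the others. Its exact location in the interval is immaterial. The remaining ticks can be coupled to agree with an unconditioned realization $\omega$, except with probability $O(\varepsilon)$.

Write $U_\omega$ and $V_\omega$ for $U(s)$ and $V$ under $\omega$. Let $e_j$ be the indicator vector of the moving windows that end at $t_j$, and define
\[
f_j=e_j+\cdots+e_p,\qquad \delta_j(u,v)=F(u,v)-F(u-e_j,v).
\]
By supermodularity, $\delta_j(u,v)$ is nondecreasing in $v$.

A tick of link $K$ in $(t_j,t_j+\varepsilon]$ is used if $\omega\in\mathcal{B}_{t_j}$. The windows ending at $t_j$ contain it only after the shift, while each of the others contains it both before and after, or not at all. The shift then changes $F$ by $\ind_{\mathcal{B}_{t_j}}\delta_j(U_{\omega+t_j},V_{\omega+t_j})$.

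A tick of link $1$ in $(s,s+\varepsilon]$ does not affect $V$. Before the shift, it supplies the extra packet described above, so the moving capacities are $U_\omega+\sum_j\ind_{\mathcal{C}_{t_j}}e_j$. After the shift, they are $U_\omega$. Since the events $\mathcal{C}_{t_j}$ increase with $j$, the change in $F$ telescopes to $-\sum_j\ind_{\mathcal{C}_{t_j}}\delta_j(U_\omega+f_j,V_\omega)$.

The right derivative is therefore
\begin{equation}
\Psi'_+(s)=\sum_{j=1}^p\Big(\mu_K\E\big[\ind_{\mathcal{B}_{t_j}}\delta_j(U_{\omega+t_j},V_{\omega+t_j})\big]
-\mu_1\E\big[\ind_{\mathcal{C}_{t_j}}\delta_j(U_\omega+f_j,V_\omega)\big]\Big).
\end{equation}
We apply \eqref{eq:measure} to the second expectation. By \eqref{eq:same}, $U_{\Phi_{t_j}\omega}+f_j=U_{\omega+t_j}$, so
\begin{equation}
\Psi'_+(s)=\mu_K\sum_{j=1}^p\E\Big[\ind_{\mathcal{B}_{t_j}}\Big(\delta_j(U_{\omega+t_j},V_{\omega+t_j})-\delta_j(U_{\omega+t_j},V_{\Phi_{t_j}\omega})\Big)\Big].
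\end{equation}
By \eqref{eq:later}, $V_{\omega+t_j}\ge V_{\Phi_{t_j}\omega}$ componentwise, and every term is nonnegative.
\end{proof}

\subsection{All the windows are aligned}

\begin{proof}[Proof of Theorem~\ref{th:rearr}]
Move all windows with the earliest starting time to the next starting time. By Lemma~\ref{lem:slide}, the expectation of $F$ does not decrease. After at most $m-1$ such moves, all windows start together, and stationarity gives the inequality in \eqref{eq:rearr}.

Now reverse both time and the order of the links. This gives another exponential tandem, with capacities $\widehat C$. If $s$ and $t$ are not ticks, the minimum in \eqref{eq:min} can be restricted to points $t_k$ that are not ticks, by moving them slightly to the right. In this form the formula is symmetric under the reversal, so $C(s,t)=\widehat C(-t,-s)$ almost surely. The inequality just proved, applied to $\widehat C$, shows that every arrangement of the windows is also dominated by the one in which they end together. Each of the two aligned arrangements thus dominates the other, which gives the equality in \eqref{eq:rearr}.
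\end{proof}

\section{Age distribution and the position of the computing stage}\label{sec:age}

\subsection{The updates are generated arbitrarily}

\begin{theorem}\label{th:main}
Consider $K$ exponential FCFS links with arbitrary rates, one deterministic stage, and any generation process independent of the service times. For every position $h$, packet $n$, and time $t$,
\begin{equation}\label{eq:main}
T_n^h\lst T_n^K,\qquad \Delta_n^h\lst\Delta_n^K\ \ (n\ge2),\qquad A^h(t)\lst A^K(t).
\end{equation}
These relations also hold conditionally on the generation times. If $g_1=\cdots=g_n$, then $r_n^0$ and $r_n^K$ have the same distribution.
\end{theorem}

\begin{proof}
Condition on the generation times. We first compare positions $0$ and $K$. Let $\mathcal{I}$ be the set of pairs of integers $(j,m)$ with $j\ge1$, $m\ge0$, and $j+m\le n$.

In position $K$, \eqref{eq:stage} shows that $r_n^K\le t$ if and only if packet $n-m$ leaves link $K$ by time $t-\beta_m$, for all $0\le m<n$. By Lemma~\ref{lem:basic},
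\begin{equation}\label{eq:edge}
\{r_n^K\le t\}=\bigcap_{(j,m)\in\mathcal{I}}\big\{C(g_j,\,t-\beta_m)\ge n-j-m+1\big\}.
\end{equation}
In position $0$, packet $i$ enters link $1$ at $a_i=\max_{j\le i}(g_j+\beta_{i-j})$. Since $C$ is nonincreasing in its first argument, $C(a_i,t)=\min_{j\le i}C(g_j+\beta_{i-j},t)$. Lemma~\ref{lem:basic} with $m=i-j$ gives
\begin{equation}\label{eq:local}
\{r_n^0\le t\}=\bigcap_{(j,m)\in\mathcal{I}}\big\{C(g_j+\beta_m,\,t)\ge n-j-m+1\big\}.
\end{equation}
For each pair $(j,m)$, the windows in \eqref{eq:edge} and \eqref{eq:local} have the same length, $t-g_j-\beta_m$, and must carry the same positive number of packets. If some length is not positive, both events are empty. Otherwise, since all windows in \eqref{eq:local} end at $t$, Theorem~\ref{th:rearr} with the function \eqref{eq:orthant} yields
\begin{equation}\label{eq:r}
\Pb(r_n^K\le t)\le\Pb(r_n^0\le t).
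\end{equation}
If the $g_j$ coincide, the windows in \eqref{eq:edge} all start together, and equality holds.

For $0<h<K$, condition also on the departure times from link $h$. They are the same in positions $h$ and $K$, and are independent of the ticks of the remaining links. Applying \eqref{eq:r} to links $h+1,\ldots,K$ with this input gives $r_n^h\lst r_n^K$.

Subtracting $g_n$ or $g_{n-1}$ proves the first two relations in \eqref{eq:main}. Finally, packets are received in order, so $A^h(t)\le x$ if and only if the first packet generated at or after $t-x$ is received by time $t$. The index of this packet depends only on the generation times; if it does not exist, the event is empty in every position. This proves the third relation.
\end{proof}

It follows that the last position maximizes every age violation probability and the expectation of every nondecreasing age penalty, as well as the averages of these quantities over time or over packets. If several sources share the tandem, with the same service distributions, the same proof applies to the age of each source: once the generation times and the sources of the packets are fixed, each relevant event concerns the reception of a single packet.

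The theorem also holds in steady state. For a stationary generation process, start the system empty at packet $-M$. Each reception time increases to its steady-state value as $M\to\infty$ \cite{loynes}, and the stochastic order is preserved in this limit.

\begin{corollary}\label{cor:split}
Suppose that a pipeline of deterministic stages is divided in two, with the first part executed before the $K$ exponential links and the rest after them. Among all such divisions, executing the whole pipeline before the links stochastically minimizes the system time, PAoI, and AoI.
\end{corollary}

\begin{proof}
The second part is a deterministic stage. Apply \eqref{eq:r} to it, with the output of the first part as the input, and conclude as in Theorem~\ref{th:main}.
\end{proof}

In this model, then, offloading to the end of the path brings no gain through queuing effects alone. Any benefit must come from something else, such as a faster processor.

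\subsection{The updates are generated by a Poisson process}

We now return to the setting of \cite{source}, with Poisson updates of rate $\lambda<\min_k\mu_k$ and a single processor with $\lambda D<1$. Define the following independent variables. The interarrival time $Y$ is exponential with rate $\lambda$. For $k\le K$, $X_k$ and $S_k$ are exponential with rates $\mu_k-\lambda$ and $\mu_k$. Finally, $X_{K+1}$ is the steady-state system time of an $M/D/1$ queue with parameters $\lambda$ and $D$, and $S_{K+1}=D$.

\begin{corollary}\label{cor:poisson}
In this setting, for every position $h$, the steady-state system time and PAoI satisfy $T^h\lst X_1+\cdots+X_{K+1}$ and
\begin{equation}\label{eq:poisson}
\Delta^h\lst\max\Bigg(Y+\sum_{l=1}^{K+1}S_l,\ \max_{1\le k\le K+1}\Bigg(\sum_{l=1}^kX_l+\sum_{l=k}^{K+1}S_l\Bigg)\Bigg),
\end{equation}
with equality in distribution for $h=K$.
\end{corollary}

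\begin{proof}
For $h=K$ we follow \cite{source}. In a stationary $M/M/1$ queue, the output is Poisson, and the system time of a packet is independent of the interdeparture times up to its own departure \cite{reich,burke}. Applying this at each link in turn, the system times of packet $i-1$ at the $K+1$ nodes are distributed as $(X_1,\ldots,X_{K+1})$. They are independent of the next interarrival time and of the service times of packet $i$. Packet $i$ starts service at a node as soon as it has arrived there and packet $i-1$ has left. Unrolling this recursion gives the right side of \eqref{eq:poisson}. Theorem~\ref{th:main} covers the other positions.
\end{proof}

For $K=1$, the right side of \eqref{eq:poisson} is the PAoI analyzed in \cite{source}. For every $K$, a reliability requirement that is met with the processor last is met wherever the processor is placed.

\section{Design considerations}\label{sec:design}

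In this section, the stage is a single processor with service time $D>0$.

\subsection{The gain can be unbounded}

Let $g_i=iD$, with $D>1/\mu_k$ for all $k$, and let $Z_i$ be the system time of packet $i$ in the tandem of links alone. This tandem is stable, so $Z_i$ converges in distribution to a finite limit \cite{loynes}. In position $0$, the processor delays every packet by exactly $D$, and $\Delta_n^0$ is distributed as $2D+Z_n$. In position $K$, \eqref{eq:stage} gives
\[
\Delta_n^K=2D+\max_{i\le n}Z_i,
\]
which tends to infinity almost surely, because the service times are independent and unbounded. A fully loaded processor thus causes no queuing at the sensor, and an unbounded PAoI at the edge.

\subsection{The links cannot be arbitrary}

Unlike the one-link theorem of \cite{tembe}, Theorem~\ref{th:main} does not extend to general service distributions. Take an exponential link followed by a link with constant service time $D$. Generate two packets at time $0$, with service times $S_1$ and $S_2$ on the first link. Then
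\[
r_2^{2}=2D+\max(S_1+S_2,\,S_1+D),\qquad
r_2^{0}=2D+\max(S_1+S_2,\,S_1+D,\,S_2+D).
\]
Here local computing is never better, and it is strictly worse with positive probability.

\subsection{Earlier is not always better}

Let all links have rate $\mu$, and let $\Gamma_j$ denote a sum of $j$ independent exponential variables with rate $\mu$, with $\Gamma_0=0$. The PAoI cannot be smaller than $2D$, as observed in \cite{source}. Its distribution near this minimum separates the positions.

\begin{theorem}\label{th:sharp}
For identical exponential links and a single processor, if $g_1=0$ and $g_2=y\in[0,D)$, then
\begin{equation}\label{eq:limit}
\lim_{\varepsilon\downarrow0}\frac{\Pb(\Delta_2^h\le2D+\varepsilon)}{\Pb(\Gamma_K\le\varepsilon)}
=\Pb(\Gamma_h\le D-y)\,\Pb(\Gamma_{K-h}\le D).
\end{equation}
\end{theorem}

\begin{proof}
Let $S_{i,k}$ be the service time of packet $i$ on link $k$. For every $y\ge0$, unrolling the departure recursion gives
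\begin{equation}\label{eq:two}
\Delta_2^h=D+\max(y+G,\ R,\ D+H),
\end{equation}
where
\[
G=\sum_{l=1}^KS_{2,l},\qquad
R=\max_{1\le k\le K}\Big(\sum_{l\le k}S_{1,l}+\sum_{l\ge k}S_{2,l}\Big),\qquad
H=\sum_{l\le h}S_{1,l}+\sum_{l>h}S_{2,l}.
\]
Set $W=\sum_{l\le h}S_{2,l}$ and $W'=\sum_{l>h}S_{1,l}$. The variables $H$, $W$, and $W'$ are independent and distributed as $\Gamma_K$, $\Gamma_h$, and $\Gamma_{K-h}$. They satisfy
\[
W\le G\le W+H,\qquad \max(W,W')\le R\le\max(W,W')+H.
\]
The event $\Delta_2^h\le2D+\varepsilon$ requires $H\le\varepsilon$. Hence the ratio in \eqref{eq:limit} lies between $\Pb(W\le D-y,\,W'\le D)$ and $\Pb(W\le D-y+\varepsilon,\,W'\le D+\varepsilon)$, and the limit follows.
\end{proof}

We say that position $h$ \emph{dominates} position $h'$ if $\Delta_n^h\lst\Delta_n^{h'}$ for all $n\ge2$, all $\mu$ and $D$, and all generation times.

\begin{corollary}\label{cor:sharp}
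For identical exponential links and a single processor:
\begin{enumerate}
\item If $h$ dominates $h'\ne h$, then $h<h'$ and $h+h'\ge K$. In particular, the only other position dominated by $0$ is $K$, and for $K\ge2$ no position dominates all the others.
\item For every $h\le K/2$, there are parameters, generation times, and a threshold for which $h$ has a strictly lower PAoI violation probability than every other position.
\item If $K\ge3$, there are stable parameters and a threshold for which, with Poisson updates in steady state, position $1$ has a strictly lower PAoI violation probability than position $0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Set $z=1-y/D\in(0,1]$. As $\mu\to0$, the right side of \eqref{eq:limit} is asymptotic to
\begin{equation}\label{eq:binom}
\frac{(\mu D)^K}{K!}\binom{K}{h}z^h.
\end{equation}
A strict inequality between these quantities for two positions carries over to $\Pb(\Delta_2^h\le2D+\varepsilon)$, if we take first $\mu$ and then $\varepsilon$ small enough.

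Domination therefore requires $\binom{K}{h}z^h\ge\binom{K}{h'}z^{h'}$ for all $z\in(0,1]$. Letting $z\to0$ gives $h<h'$, and then $z=1$ gives $h+h'\ge K$. This proves the first claim. For the second, \eqref{eq:binom} has its unique maximum at $h$ whenever $h/(K-h+1)<z<(h+1)/(K-h)$, and this range meets $(0,1]$ if $h\le K/2$.

For the third claim, consider the event that packet $i-1$ finds the whole system empty, that is, $T^h_{i-2}\le g_{i-1}-g_{i-2}$. By Corollary~\ref{cor:poisson}, its probability tends to $1$ as $\lambda\to0$. It is independent of $g_i-g_{i-1}$ and of the service times of packets $i-1$ and $i$. Since $\Delta_i^h\le x$ requires $g_i-g_{i-1}\le x$, its complement contributes $o(\lambda)$ to $\Pb(\Delta_i^h\le x)$. Thus,
\[
\lim_{\lambda\to0}\frac{\Pb(\Delta^h\le x)}{\lambda}=\int_0^x\Pb\big(\Delta_2^h(y)\le x\big)\,dy,
\]
where $\Delta_2^h(y)$ is given by \eqref{eq:two}. Take $x=2D+\varepsilon$ and divide by $\Pb(\Gamma_K\le\varepsilon)$. The resulting integrand is at most $1$ and vanishes for $y>D+\varepsilon$. As $\varepsilon\to0$, the integral converges to that of \eqref{eq:limit} over $[0,D)$. As $\mu\to0$, the latter is asymptotic to $\binom{K}{h}/(h+1)$ times a factor independent of $h$. This coefficient is $K/2$ for $h=1$ and $1$ for $h=0$. Choosing $\mu$, $\varepsilon$, and $\lambda$ small enough, in this order, proves the claim.
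\end{proof}

\section{Conclusions and future work}\label{sec:concl}

We proved that, on a path of exponential FCFS links with a source that receives no feedback, a deterministic computing stage gives the stochastically largest system time, PAoI, and AoI when it is placed last. The result follows from a rearrangement inequality for the capacities of the path. With Poisson updates and a single processor, the order that admits an exact analysis is therefore a safe model for all the others. The comparison concerns one packet or one instant at a time, and we have not derived the exact age distributions of the other orders.

For $K\le2$, Theorem~\ref{th:main} and Corollary~\ref{cor:sharp} determine all the dominance relations between positions. For longer paths of identical links, we conjecture that the necessary conditions $h<h'$ and $h+h'\ge K$ are also sufficient, which would mean that a best position can always be found in the first half of the path. We have proved this only for $h'=K$. Slotted links with geometric service times, and sources that react to acknowledgments, are two other directions for future work.

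\begin{thebibliography}{99}
\bibitem{kaul} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{kuang} Q. Kuang, J. Gong, X. Chen, and X. Ma, ``Age-of-information for computation-intensive messages in mobile edge computing,'' in \emph{Proc. WCSP}, 2019.
\bibitem{source} F. Chiariotti, O. Vikhrova, B. Soret, and P. Popovski, ``Peak age of information distribution for edge computing with wireless links,'' \emph{IEEE Trans. Commun.}, vol.~69, 2021, arXiv:2004.05088.
\bibitem{tembe} S. V. Tembe and R. W. Wolff, ``The optimal order of service in tandem queues,'' \emph{Oper. Res.}, vol.~22, pp.~824--832, 1974.
\bibitem{kam} C. Kam, J. P. Molnar, and S. Kompella, ``Age of information for queues in tandem,'' in \emph{Proc. IEEE MILCOM}, 2018.
\bibitem{champati} J. P. Champati, H. Al-Zubaidy, and J. Gross, ``Statistical guarantee optimization for AoI in single-hop and two-hop systems with periodic arrivals,'' arXiv:1910.09949, 2019.
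\bibitem{miguelez} F. Miguelez, U. Ayesta, J. Doncel, and M. D. Ugarte, ``On the age of information in single-server queues with aged updates,'' arXiv:2506.19648, 2025.
\bibitem{friedman} H. D. Friedman, ``Reduction methods for tandem queuing systems,'' \emph{Oper. Res.}, vol.~13, 1965.
\bibitem{weber} R. R. Weber, ``The interchangeability of $\cdot/M/1$ queues in series,'' \emph{J. Appl. Probab.}, vol.~16, 1979.
\bibitem{whitt} W. Whitt, ``The best order for queues in series,'' \emph{Manage. Sci.}, vol.~31, 1985.
\bibitem{greenberg} B. S. Greenberg and R. W. Wolff, ``Optimal order of servers for tandem queues in light traffic,'' \emph{Manage. Sci.}, vol.~34, 1988.
\bibitem{suresh} S. Suresh and W. Whitt, ``Arranging queues in series: A simulation experiment,'' \emph{Manage. Sci.}, vol.~36, 1990.
\bibitem{pinedo} M. Pinedo, ``On the optimal order of stations in tandem queues,'' in \emph{Applied Probability--Computer Science: The Interface}. Birkh\"auser, 1982.
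\bibitem{ding} J. Ding and B. S. Greenberg, ``Bowl shapes are better with buffers--sometimes,'' \emph{Probab. Eng. Inf. Sci.}, vol.~5, 1991.
\bibitem{cao} H. Cao, J.-Q. Hu, and Q. Wang, ``On Niu's conjecture for two-station tandem queues,'' arXiv:2610.22837, 2026.
\bibitem{leboudec} J.-Y. Le Boudec and P. Thiran, \emph{Network Calculus}. Springer, 2001.
\bibitem{oconnell} N. O'Connell, ``A path-transformation for random walks and the Robinson--Schensted correspondence,'' \emph{Trans. Amer. Math. Soc.}, vol.~355, 2003.
\bibitem{ferrari} P. A. Ferrari and J. B. Martin, ``Stationary distributions of multi-type totally asymmetric exclusion processes,'' \emph{Ann. Probab.}, vol.~35, 2007.
\bibitem{bgw} A. Borodin, V. Gorin, and M. Wheeler, ``Shift-invariance for vertex models and polymers,'' \emph{Proc. London Math. Soc.}, vol.~124, 2022.
\bibitem{galashin} P. Galashin, ``Symmetries of stochastic colored vertex models,'' \emph{Ann. Probab.}, vol.~49, 2021.
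\bibitem{dauvergne} D. Dauvergne, ``Hidden invariance of last passage percolation and directed polymers,'' \emph{Ann. Probab.}, vol.~50, 2022.
\bibitem{slepian} D. Slepian, ``The one-sided barrier problem for Gaussian noise,'' \emph{Bell Syst. Tech. J.}, vol.~41, 1962.
\bibitem{loynes} R. M. Loynes, ``The stability of a queue with non-independent inter-arrival and service times,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~58, 1962.
\bibitem{reich} E. Reich, ``Note on queues in tandem,'' \emph{Ann. Math. Statist.}, vol.~34, 1963.
\bibitem{burke} P. J. Burke, ``The output process of a stationary $M/M/s$ queueing system,'' \emph{Ann. Math. Statist.}, vol.~39, 1968.
\end{thebibliography}

\end{document}
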